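\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\obs}{\operatorname{obs}}
\newcommand{\favg}{f_{\mathrm{avg}}}
\newcommand{\cavg}{c_{\mathrm{avg}}}
\newcommand{\Plan}{\textsc{Plan}}

\title{Beyond Adaptive Submodularity:\\ Near-Optimal Policies for Every Prior of Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive submodularity makes the greedy policy near-optimal, but it fails as soon as one observation can make another item look better. That is the usual effect of correlation. We show that the condition can be traded for the standard condition for tractable inference. Suppose that the states of $n$ unit-cost items follow a graphical model of bounded treewidth with a bounded number of states, and that the objective is any monotone submodular function of the observations. We give one polynomial-time policy that matches the guarantees of adaptive submodularity up to a factor $\cO(\log^2 n)$, for minimum cost cover, for min-sum cover, and for maximization with a budget met in expectation. The dependencies may be arbitrarily strong, and the benchmark is the optimal adaptive policy. In quasi-polynomial time the factor falls to $\cO(\log n/\log\log n)$, and the treewidth affects only the running time. Under a standard complexity assumption, a factor $(\log n)^{1/2-\varepsilon}$ is unavoidable already on trees with binary states. If the internal variables of the tree cannot be observed, minimum cost cover becomes hard to approximate within $2^{\log^{1-\varepsilon}n}$.
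\end{abstract}

\section{Introduction}

A planner who acts under partial observability can use each outcome to predict outcomes not yet seen. Doing so optimally is intractable, and \citet{GK11} asked which classes of such problems have simple near-optimal solutions. Their answer was \emph{adaptive submodularity}: the expected marginal benefit of an item should never increase as observations accumulate. Under this condition the greedy policy is competitive with the best policy, and every monotone submodular function of \emph{independent} observations satisfies it. They also proved that for unrestricted priors, even a linear objective is hard to approximate within $n^{1-\varepsilon}$.

Many natural priors lie between these two cases. Suppose that we deploy unreliable sensors and simply count those that work. The expected benefit of a sensor is then the posterior probability that it works. A posterior probability that can never rise can never change, so this objective is adaptive submodular \emph{only} when failures are independent. Sensors that share a power line, or that fail in bursts along a road, fall outside the theory. The greedy policy itself can then fail: on a tree-structured prior it may lose a factor $\Omega(n/\log n)$ (Example~\ref{ex:tree}).

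Such dependencies are normally described by a graphical model, in which inference is tractable when the treewidth is small. We prove that \emph{small treewidth also makes near-optimal planning tractable, for every monotone submodular objective}. We know of no earlier polylogarithmic guarantee for these problems, even when the model is a tree. Our contributions, summarized in Table~\ref{tab:results}, are the following.

\begin{itemize}
\item We give a recursive procedure that finds a conditional plan whose expected benefit per item is within a polylogarithmic factor $\rho$ of that of any policy.
\item We show that running such plans one after another recovers the maximization, minimum cost and min-sum guarantees of the greedy policy, up to the factor $\rho$.
\item We prove that a polylogarithmic loss is necessary, and that no such result is possible if the model has variables that cannot be observed.
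\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{|p{1.75in}|p{3.3in}|l|}
\hline
\textbf{Setting} & \textbf{Result} & \textbf{Location}\\ \hline
Treewidth $w$, $q$ states & $\rho=\cO((w+1)\log^2 n)$ in time $n^{\cO((w+1)\log q)}$; $\rho=\cO(\log n/\log\log n)$ in time $(nq)^{\cO((w+1)\log^2n)}$ & Thm.~\ref{thm:plans}\\ \hline
Maximization, budget $k$ & Fraction $1-e^{-\ell/(\rho k)}$ using $\ell$ items in expectation & Thm.~\ref{thm:max}\\ \hline
Min cost cover & $4\rho(1+\ln(Q/\eta))$-approximation & Thm.~\ref{thm:cover}\\ \hline
Min-sum cover & $4\rho$-approximation & Thm.~\ref{thm:minsum}\\ \hline
Trees, binary states & Cover is hard within $(\log n)^{1/2-\varepsilon}(1+\ln Q)$ & Thm.~\ref{thm:hardtree}\\ \hline
Trees with hidden nodes & Cover is hard within $2^{\log^{1-\varepsilon}n}$, even for $Q=1$ & Thm.~\ref{thm:hardhidden}\\ \hline
\end{tabular}
\caption{Summary of results. Running times omit a polynomial in the input size.}
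\label{tab:results}
\end{table}

\subsection{Organization}
We set up the problems in \S\ref{sec:setup} and introduce efficient plans in \S\ref{sec:plans}. The algorithm and its central analysis are in \S\ref{sec:policy}, and its guarantees are in \S\ref{sec:guarantees}. Applications (\S\ref{sec:apps}), hardness (\S\ref{sec:hardness}), related work (\S\ref{sec:related}) and conclusions (\S\ref{sec:conclusions}) follow. The Appendix contains the remaining proofs.

\section{Adaptive Stochastic Optimization with Graphical Priors}\label{sec:setup}

\subsection{Items, Realizations and Priors}
We follow the notation of \citet{GK11}. There is a set $E$ of $n\ge2$ items and a set $O$ of $q\ge2$ states. A \emph{realization} $\phi:E\to O$ gives the state of every item, and the random realization $\Phi$ has a known prior $p$. A \emph{partial realization} $\psi$ gives the states of a subset $\dom(\psi)$. We view both as subsets of $E\times O$, and consider only those of positive probability.

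\begin{definition}[Prior of width $w$]
A \emph{tree decomposition of width $w$} is a tree of subsets of $E$, called bags, each of size at most $w+1$, such that the bags containing any given item form a nonempty subtree. A prior has \emph{width $w$} if it is given as $p(\phi)\propto\prod_B\theta_B(\phi|_B)$, with one table $\theta_B$ of nonnegative rationals for each bag $B$.
\end{definition}

Product priors have width $0$. Markov chains and tree-structured models have width $1$. Tables may contain zeros, so deterministic dependencies are allowed. Two items are \emph{adjacent} if they share a bag. Conditioning on $\psi$ leaves a prior of width $w$ on the remaining items. Posterior probabilities can be computed, and posteriors sampled, in time polynomial in the input size \citep{KF09}.

\subsection{Policies}
A policy $\pi$ selects items one at a time, observes the state of each, and may stop at any point. It may be randomized. Any item may be selected at any time, at unit cost. Let $\obs(\pi,\phi)\subseteq\phi$ be the set of observations made under $\phi$.

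A \emph{utility} is a monotone submodular function $g:2^{E\times O}\to\mathbb{R}_{\ge0}$ with $g(\emptyset)=0$. We write $g(X\mid Y)=g(X\cup Y)-g(Y)$. The objective is a utility $f$, given by an oracle that returns rationals of polynomial length. This is the model of \citet[\S\S6--7]{GK11} without the independence assumption. Put
\[
\Delta(\pi\mid\psi)=\E\bigl[f(\obs(\pi,\Phi)\mid\psi)\ \big|\ \psi\subseteq\Phi\bigr],
\qquad
c(\pi\mid\psi)=\E\bigl[\,|\obs(\pi,\Phi)|\ \big|\ \psi\subseteq\Phi\bigr],
\]
and let $\favg(\pi)=\Delta(\pi\mid\emptyset)$ and $\cavg(\pi)=c(\pi\mid\emptyset)$. We identify an item with the policy that selects only that item.

\subsection{Maximization, Coverage, and Min-Sum Coverage}
In \emph{maximization} we compete with the largest value of $\favg$ among policies that select at most $k$ items. In the two coverage problems we assume that $f(\phi)=Q>0$ for every realization. We say that $\pi$ \emph{covers} $f$ if it always reaches value $Q$. \emph{Minimum cost cover} asks for a covering policy with least $\cavg$. \emph{Min-sum cover} asks for a policy with least
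\[
c_\Sigma(\pi)=\sum_{i\ge0}\E\bigl[Q-f(\text{the first $i$ observations of }\pi)\bigr].
\]
Let $\eta>0$ be such that $f(\psi)<Q$ implies $f(\psi)\le Q-\eta$. For integer-valued $f$ we may take $\eta=1$.

\section{Efficient Plans}\label{sec:plans}

\subsection{Why Single Items Are Not Enough}

\begin{example}\label{ex:tree}
The items are the nodes of a complete binary tree of depth $d$, with states \emph{off}, \emph{left} and \emph{right}. The root is \emph{left} or \emph{right} uniformly at random, and so is every child to which its parent points. All other nodes are \emph{off}. This prior has width $1$. Let $f$ equal $1$ once the unique leaf that is not \emph{off} has been observed, and $0$ before. Following the pointers costs $d+1$. Internal nodes have no marginal benefit, so the greedy policy scans the leaves and pays $(2^d+1)/2$ on average. No non-adaptive order does better.
\end{example}

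A good policy must therefore sometimes select a long sequence of items only for what they reveal. We keep the greedy principle, but apply it to whole conditional plans.

\begin{definition}[Efficient plans and policies]
A \emph{plan at $\psi$} is a deterministic policy $T$ that selects at least one item and none from $\dom(\psi)$. It is \emph{$\rho$-efficient} if
\begin{equation}\label{eq:efficient}
\Delta(\pi\mid\psi)\ \le\ \rho\; c(\pi\mid\psi)\,\frac{\Delta(T\mid\psi)}{c(T\mid\psi)}\qquad\text{for every policy }\pi .
\end{equation}
A deterministic policy is \emph{$\rho$-efficient} if it works in rounds as follows. Having observed $\psi$, it stops if $\Delta(e\mid\psi)=0$ for every item $e$. Otherwise it runs a $\rho$-efficient plan at $\psi$ to completion and begins a new round.
\end{definition}

When such a policy stops, submodularity gives $\Delta(\pi\mid\psi)=0$ for every $\pi$. The data dependent bound of \citet{GK11} says that under adaptive submodularity the best single item is $1$-efficient. Our task is to obtain \eqref{eq:efficient} from the structure of the prior instead. We need two tools.

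\subsection{Separator Hierarchies}
The first tool is standard. A proof is in Appendix~\ref{app:sep}.

\begin{lemma}\label{lem:sep}
Fix a prior of width $w$ on at most $n$ items and an integer $t\ge1$. Let $b=t(w+1)$ and $h=1+\lfloor\log_{t+1}n\rfloor$. In polynomial time one can build a rooted tree with at most $n$ nodes and $h$ levels, with sets $Z_u\subseteq C_u$ of items at each node $u$, such that:
\begin{enumerate}
\item[(i)] $C_{\mathrm{root}}$ contains all items, $|Z_u|\le b$, and the sets $C_v$ of the children $v$ of $u$ partition $C_u\setminus Z_u$;
\item[(ii)] if $\dom(\sigma)$ contains $Z_u$ and $Z_{u'}$ for every ancestor $u'$ of $u$, then the vectors $\Phi|_{C_v}$, for the children $v$ of $u$, are mutually independent given $\sigma$.
\end{enumerate}
\end{lemma}

We call $Z_u$ the \emph{separator} of $u$. The root has \emph{level} $h$, and the children of a node of level $j$ have level $j-1$. Every level is at least $1$.

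\subsection{Residual Utilities}
The optimal policy may coordinate its choices in different sets $C_v$ in any way. The second tool shows that ignoring this coordination costs no more than the value we collect ourselves. For a utility $g$ and a fixed or random set $R\subseteq E\times O$, define the \emph{residual}
\[
g^R(X)=\E_R\bigl[g(X\mid R)\bigr].
\]
This is again a utility, and it depends only on the distribution of $R$. If $R$ and $R'$ are independent, then $(g^R)^{R'}=g^{R\cup R'}$.

\begin{lemma}\label{lem:split}
Let $R_1,\dots,R_m$ be independent random subsets of $E\times O$ with union $R$, and let $g_i=g^{R_1\cup\dots\cup R_{i-1}}$. Let $X_1,\dots,X_m$ be random subsets with any joint distribution and with union $X$. Then
\[
\sum_i\E\,g_i(R_i)=\E\,g(R)
\qquad\text{and}\qquad
\sum_i\E\,g_i(X_i)\ \ge\ \E\,g(X)-\E\,g(R).
\]
\end{lemma}

\begin{proof}
By independence, $\E\,g_i(R_i)=\E\,g(R_i\mid R_1\cup\dots\cup R_{i-1})$, and these terms telescope. For the inequality, draw $(R_i)_i$ independently of $(X_i)_i$. For every outcome, submodularity and monotonicity give
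\[
\sum_i g(X_i\mid R_1\cup\dots\cup R_{i-1})\ \ge\ \sum_i g(X_i\mid R)\ \ge\ g(X\mid R)\ \ge\ g(X)-g(R).
\]
Now take expectations.
\end{proof}

\section{The Recursive Greedy Policy}\label{sec:policy}

\subsection{The Planning Procedure}
The procedure $\Plan(u,\sigma,g,s)$ has four arguments: a node $u$, a partial realization $\sigma$ that includes the separators of all proper ancestors of $u$, a utility $g$, and a counter $s$. It returns a deterministic policy that selects only from $C_u\setminus\dom(\sigma)$. Nothing is selected while the procedure runs. Within a call we abbreviate
\[
g[\pi]=\E\bigl[g(\obs(\pi,\Phi))\ \big|\ \sigma\subseteq\Phi\bigr],\qquad c[\pi]=c(\pi\mid\sigma).
\]
If $u$ has level $j$, the \emph{score} of a policy $T$ is
\[
j\cdot g[T]-c[T].
\]
The weight on value grows by one at each level. A policy that barely breaks even at a child therefore leaves a surplus at the parent, which can pay for the parent's separator.

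There is one global parameter $s_0\in\{0,b\}$, the number of items that are probed before a separator is selected.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
$\Plan(u,\sigma,g,s)$ returns a candidate of largest score from the following list.
\begin{enumerate}
\item The empty policy.
\item If $s>0$, one \emph{probing} candidate for each $e\in C_u\setminus\dom(\sigma)$. It selects $e$, and on observing $\zeta=\{(e,o)\}$ it follows $\Plan(u,\sigma\cup\zeta,g^{\zeta},s-1)$.
\item If $s=0$, the \emph{opening} candidate. It selects $Z_u\setminus\dom(\sigma)$, and on observing $\zeta$ it runs $T_1,\dots,T_m$. These are computed in order, for each possible $\zeta$, from the children $v_1,\dots,v_m$ of $u$:
\[
g_1=g^{\zeta},\qquad T_i=\Plan(v_i,\sigma\cup\zeta,g_i,s_0),\qquad g_{i+1}=g_i^{R_i}.
\]
Here $R_i$ is distributed as $\obs(T_i,\Phi)$ given $\sigma\cup\zeta$.
\end{enumerate}
\end{minipage}}
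\end{center}

Let $N$ be the number of calls generated by a call at the root. If $s_0=0$, a call is determined by its node and the states of the separators above it, so $N\le nq^{bh}$. If $s_0=b$, a call is determined by its node and a list of at most $2bh$ observations, so $N\le n(nq+1)^{2bh}$. The returned policy is stored in its recursive form, which has size polynomial in $N$ and $n$.

\subsection{Comparison with an Arbitrary Policy}
Define $\lambda_j=jb$ if $s_0=0$, and $\lambda_j=2$ if $s_0=b$.

\begin{lemma}\label{lem:main}
Let $u$ have level $j$, let $0\le s\le s_0$, and let $T=\Plan(u,\sigma,g,s)$. For every policy $\pi$ that selects only from $C_u\setminus\dom(\sigma)$,
\begin{equation}\label{eq:invariant}
j\,g[T]-c[T]\ \ge\ g[\pi]-\lambda_j\,c[\pi]-(s_0-s).
\end{equation}
\end{lemma}

\begin{proof}
We use induction on the recursion. The right side is affine in the distribution of $\pi$, so it suffices to treat deterministic $\pi$. If $\pi$ is empty, the empty candidate proves the claim. We may thus assume that $c[\pi]\ge1$.

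\emph{Case $s>0$.} Here $\lambda_j=2$. Let $e$ be the first item selected by $\pi$, and let $\pi_\zeta$ be the continuation of $\pi$ after the observation $\zeta$. By induction, the probing candidate for $e$ has score at least
\[
\E_\zeta\Bigl[\,j\,g(\zeta)-1+g^\zeta[\pi_\zeta]-2c[\pi_\zeta]-(s_0-s+1)\Bigr],
\]
where the terms involving $\pi_\zeta$ are conditioned on $\sigma\cup\zeta$. We have $j\ge1$, $g[\pi]=\E_\zeta\bigl[g(\zeta)+g^\zeta[\pi_\zeta]\bigr]$ and $c[\pi]=1+\E_\zeta\,c[\pi_\zeta]$. The score is therefore at least $g[\pi]-2c[\pi]-(s_0-s)$.

\emph{Case $s=0$.} Fix the states $\zeta$ of $Z_u\setminus\dom(\sigma)$, whether or not $\pi$ selects these items, and condition on $\sigma\cup\zeta$. Let $X_i$ be the set of observations that $\pi$ makes in $C_{v_i}$, and let $X=\bigcup_iX_i$.

By Lemma~\ref{lem:sep}(ii), the states of the sets $C_{v_i}$ are independent. Hence $X_i$ is distributed as the observations of a randomized policy that selects only from $C_{v_i}$. That policy privately samples the states in the other children and simulates $\pi$. The induction hypothesis gives
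\[
(j-1)\,\E\,g_i(R_i)-\E|R_i|\ \ge\ \E\,g_i(X_i)-\lambda_{j-1}\E|X_i| .
\]
Each $T_i$ looks only at $C_{v_i}$, so the sets $R_i$ actually observed by the opening candidate are independent. Let $R$ be their union. Summing over $i$ and applying both parts of Lemma~\ref{lem:split} to $g^\zeta$ yields
\[
(j-1)\,\E\,g^\zeta(R)-\E|R|\ \ge\ \E\,g^\zeta(X)-\E\,g^\zeta(R)-\lambda_{j-1}\E|X| .
\]
This also holds, trivially, if $u$ has no children. Move $\E\,g^\zeta(R)$ to the left and add the inequality $j\,g(\zeta)\ge g(\zeta)$ to obtain
\[
j\,\E\,g(\zeta\cup R)-\E|R|\ \ge\ \E\,g(\zeta\cup X)-\lambda_{j-1}\E|X| .
\]
Now $X\subseteq\obs(\pi,\Phi)\subseteq\zeta\cup X$. Averaging over $\zeta$ and paying for the separator, we find that the opening candidate has score at least
\[
g[\pi]-\lambda_{j-1}c[\pi]-b .
\]
If $s_0=b$, this is the right side of \eqref{eq:invariant}. If $s_0=0$, it is at least $g[\pi]-(\lambda_{j-1}+b)c[\pi]=g[\pi]-\lambda_jc[\pi]$, because $c[\pi]\ge1$.
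\end{proof}

The choice $s_0=b$ is a rent-or-buy rule. A separator is bought only after $b$ probes have been made at its node, and each probe is charged at only one node. This is why the width disappears from $\lambda_j$.

\subsection{From Scores to Efficient Plans}
Suppose that we have observed $\psi$ and that $\mu=\max_e\Delta(e\mid\psi)>0$. Build the hierarchy for the posterior on the remaining items, and let $\lambda=\lambda_h$. For each
\[
\kappa\in\bigl\{\,2\lambda/(2^i\mu)\ :\ i=0,1,\dots,\lfloor\log_2n\rfloor\,\bigr\}
\]
compute $\Plan(\mathrm{root},\emptyset,\kappa f^\psi,s_0)$ under the posterior. Call $\kappa$ \emph{accepted} if the result has score at least $1/2$. The \emph{recursive greedy policy} runs the plan for the smallest accepted $\kappa$, updates $\psi$, and repeats until $\mu=0$.

\begin{theorem}\label{thm:plans}
For every utility $f$ and every prior of width $w$, the recursive greedy policy is $\rho$-efficient in each of the following settings.
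\begin{enumerate}
\item[(a)] With $t=1$ and $s_0=0$, we may take $\rho=4(w+1)(1+\log_2n)^2$. The running time is $n^{\cO((w+1)\log q)}$.
\item[(b)] With any $t\ge1$ and $s_0=b$, we may take $\rho=8(1+\log_{t+1}n)$. The running time is $(nq)^{\cO(t(w+1)\log n)}$.
\end{enumerate}
The running times omit a polynomial in the input size. Scores are estimated using a random seed drawn once in advance, and the resulting deterministic policy is $\rho$-efficient with probability at least $1-2^{-n}$.
\end{theorem}

\begin{proof}
Here we assume exact scores. Appendix~\ref{app:sampling} removes this assumption at a cost polynomial in $N$ and the input size. There are at most $n$ rounds, so the running times follow from the bounds on $N$.

Let $r$ be the largest ratio $\Delta(\pi\mid\psi)/c(\pi\mid\psi)$ among plans $\pi$ at $\psi$, attained by $\pi^\circ$. Every policy $\pi$ satisfies $\Delta(\pi\mid\psi)\le r\,c(\pi\mid\psi)$, since it is a mixture of deterministic policies and skipping the items of $\dom(\psi)$ only lowers its cost. Single items give $r\ge\mu$, and subadditivity of $f^\psi$ gives $r\le n\mu$. Some $\kappa$ in the list therefore has $2\lambda\le\kappa r<4\lambda$. By Lemma~\ref{lem:main}, its score is at least
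\[
(\kappa r-\lambda)\,c(\pi^\circ\mid\psi)\ \ge\ \lambda\ \ge\ 1 .
\]
So the smallest accepted $\kappa$ is less than $4\lambda/r$. Its policy $T$ has positive score. Hence $T$ is nonempty and
\[
\frac{\Delta(T\mid\psi)}{c(T\mid\psi)}\ >\ \frac1{h\kappa}\ >\ \frac{r}{4h\lambda}.
\]
This is \eqref{eq:efficient} with $\rho=4h\lambda$, which equals $4(w+1)h^2$ in (a) and $8h$ in (b).
\end{proof}

\section{Guarantees for the Recursive Greedy Policy}\label{sec:guarantees}

The results of this section hold for every $\rho$-efficient policy $\pi$, and so hold simultaneously for the policy of Theorem~\ref{thm:plans}. For $\rho=1$ and plans of one item, they are the bounds of \citet{GK11} for maximization and min-sum cover, and of \citet{ACN22} for minimum cost cover. The proofs, in Appendices~\ref{app:max} and~\ref{app:cover}, must also handle plans whose length is random and correlated with their benefit.

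\subsection{The Maximization Objective}
We truncate $\pi$ by a clock that charges each plan its conditional expected cost. Suppose that the clock reads $x$ and the next plan has expected cost $c$. If $x+c\le\ell$, the truncation $\pi_{[\ell]}$ runs the plan and advances the clock by $c$. Otherwise it runs the plan with probability $(\ell-x)/c$ and then stops.

\begin{theorem}\label{thm:max}
For every $\ell\ge0$ and every policy $\pi^*$ that selects at most $k$ items,
\[
\cavg(\pi_{[\ell]})\le\ell\qquad\text{and}\qquad\favg(\pi_{[\ell]})\ge\bigl(1-e^{-\ell/(\rho k)}\bigr)\favg(\pi^*).
\]
\end{theorem}

Our budget is met only in expectation. By Markov's inequality, imposing a hard limit of $\ell/\varepsilon$ items loses at most $\varepsilon\max_\phi f(\phi)$ in expected value. The next two results involve no such relaxation.

\subsection{The Min Cost Cover Objective}

\begin{theorem}\label{thm:cover}
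Suppose that $f(\phi)=Q$ for every realization. Then $\pi$ covers $f$, and every covering policy $\pi^*$ satisfies
\[
\cavg(\pi)\ \le\ 4\rho\,\bigl(1+\ln(Q/\eta)\bigr)\,\cavg(\pi^*).
\]
\end{theorem}

\subsection{The Min-Sum Cover Objective}

\begin{theorem}\label{thm:minsum}
Suppose that $f(\phi)=Q$ for every realization. Then $c_\Sigma(\pi)\le4\rho\,c_\Sigma(\pi^*)$ for every policy $\pi^*$.
\end{theorem}

Combining these with Theorem~\ref{thm:plans}, with $t=\lceil\log_2n\rceil$ in part (b), gives our main conclusion.

\begin{corollary}\label{cor:main}
For fixed $w$ and $q$, minimum cost cover has a polynomial-time $\cO(\log^2n\cdot(1+\ln(Q/\eta)))$-approximation, and min-sum cover has a polynomial-time $\cO(\log^2n)$-approximation. For polylogarithmic $w$ and polynomial $q$, the same holds in quasi-polynomial time with $\log n/\log\log n$ in place of $\log^2n$.
\end{corollary}

\section{Applications}\label{sec:apps}

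\subsection{Sensor Placement with Correlated Failures}
Let $F$ be a monotone submodular function of the set of working sensors with $F(\emptyset)=0$, such as the area they cover. Then $f(X)=F(\{e:(e,\text{working})\in X\})$ is a utility, so our results apply whenever failures follow a model of small width. Taking $F(A)=\min\{k,|A|\}$ gives the problem of finding $k$ positive items at least expected cost, provided that $k$ always exist. Its ratio is $\cO(\log^2n\cdot(1+\ln k))$ for fixed width. Planar models have width $\cO(\sqrt n)$. For these, Theorem~\ref{thm:plans}(b) with $t=\lceil n^\varepsilon\rceil$ and fixed $q$ gives $\rho=\cO(1/\varepsilon)$ in time $\exp(\cO(n^{1/2+\varepsilon}\log^2n))$.

\subsection{Automated Diagnosis with Correlated Tests}
Suppose that a diagnosis is a nonconstant function of the test outcomes, specified by a decision tree with $L$ reachable leaves. Suppose also that the outcomes have a prior of width $w$ and full support. We want to determine the diagnosis with few tests, taken in any order.

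We use the pair-counting objective of \citet{GKR10} and \citet{DHK16}. An observation covers a pair of differently labeled leaves if it contradicts the path to at least one of them. The number of covered pairs is an integer-valued utility with $Q\le L^2$, and it reaches $Q$ exactly when the diagnosis is determined. Theorem~\ref{thm:cover} gives an $\cO(\rho\log L)$-approximation to the best testing policy.

\section{Hardness of Approximation}\label{sec:hardness}

In this section we assume that $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{\operatorname{polylog}n})$, and we fix $\varepsilon\in(0,1/2)$. Both theorems exclude randomized algorithms that implement a policy in quasi-polynomial time.

For adaptive submodular instances with $\eta=1$, minimum cost cover has ratio $\cO(1+\ln Q)$. The first theorem shows that tree-structured priors are strictly harder.

\begin{theorem}\label{thm:hardtree}
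Minimum cost cover cannot be approximated within $\cO((1+\ln Q)^{2-\varepsilon})$, nor within $\cO((\log n)^{1/2-\varepsilon}(1+\ln Q))$. This holds even if $w=1$, $q=2$, and $f$ is an unweighted coverage function.
\end{theorem}

Our algorithm selects separators, so it relies on every variable of the model being an item of comparable cost. The second theorem shows that this assumption cannot be dropped.

\begin{theorem}\label{thm:hardhidden}
Suppose that the prior is the marginal, on the $n$ leaves, of a tree-structured model whose internal variables have at most $n$ states and cannot be selected. Then minimum cost cover cannot be approximated within $2^{\log^{1-\varepsilon}n}$, even if $Q=\eta=1$. The same holds if internal variables can be selected at cost $n$ each.
\end{theorem}

If the internal variables of these instances had unit cost, Corollary~\ref{cor:main} would give the ratio $\cO(\log n/\log\log n)$. Inference is equally easy in both cases. The proofs are in Appendices~\ref{app:hardtree} and~\ref{app:hardhidden}.

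\section{Related Work}\label{sec:related}

\subsection{Independent and Adaptive Submodular Instances}
Stochastic submodular maximization and cover with independent states were studied by \citet{ANS08}, \citet{GV06} and \citet{INZ16}. \citet{GK11} introduced adaptive submodularity, and \citet{ACN22} proved the ratio $4(1+\ln(Q/\eta))$ for covering under that condition. Our proofs of Theorems~\ref{thm:cover} and~\ref{thm:minsum} compare against the optimal policy at every time scale, as do \citet{FLT04}, \citet{INZ16} and \citet{ACN22}. The adaptive submodularity ratio of \citet{FS19} relaxes the condition but still analyzes the single-item greedy policy, so it is limited by Example~\ref{ex:tree}.

\subsection{Other Models of Correlation}
For a prior given as a list of $m$ scenarios, \citet{NKN20} obtain the ratio $\cO(\log(mQ/\eta))$. A Markov chain can have $2^n$ scenarios, and that bound is then no better than selecting every item. \citet{JGM19} prove a polynomial lower bound for finding $k$ positive items under general priors. \citet{GMS26} ask which structural assumptions overcome it. They give an $\cO(\log k)$-approximation for that objective when each item is the OR of two independent hidden bits. \citet{YZMX25} solve Pandora's box with Markovian dependencies on forests, where the graph also restricts the order of inspection.

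\subsection{Graphical Models}
\citet{KG09} compute optimal conditional plans on chains, and on trees with few leaves, for rewards that decompose into local terms. They also prove hardness on polytrees. Their rewards may depend on posteriors of unobserved variables, which ours may not. Ours, however, need bear no relation to the graph of the prior. Our recursion over separators has the shape of recursive conditioning, an inference method of \citet{Dar01}.

\subsection{Recursive Greedy Algorithms}
Solving submodular subproblems in sequence, with an additive loss at each level, goes back to \citet{CP05}. Related algorithms for trees are due to \citet{CEK06} and \citet{CZ05}. These deterministic problems have seen much recent work \citep{RZ26,GST26a,GST26b}, and we make no new claim about them. Inflating value against cost in a greedy test is the idea of the cost-scaled greedy algorithm of \citet{NET21}. Comparing an adaptive policy with an independent sample, as in Lemma~\ref{lem:split}, comes from work on adaptivity gaps \citep{GNS17,BSZ19}. Lemma~\ref{lem:main} combines these ideas so that the same additive loss pays both for greedy choices and for ignoring the adaptivity of the optimal policy.

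\section{Conclusions}\label{sec:conclusions}
For submodular objectives, near-optimal adaptive planning does not require diminishing returns under conditioning. It is enough that the prior be a fully observable graphical model of small treewidth, however strong its dependencies. The price is polylogarithmic, and neither this price nor observability can be avoided.

Three questions remain open. In quasi-polynomial time, the extra factor for minimum cost cover lies between $(\log n)^{1/2-\varepsilon}$ and $\log n/\log\log n$, and we do not know its exponent. We do not know whether time $q^{\cO(w)}\operatorname{poly}(n)$ suffices for a polylogarithmic ratio. We also have no purely multiplicative guarantee for maximization under a hard budget.

\begin{thebibliography}{99}\small

\bibitem[Al-Thani et~al.(2022)]{ACN22} H.~Al-Thani, Y.~Cui, and V.~Nagarajan. Minimum cost adaptive submodular cover. arXiv:2208.08351, 2022.

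\bibitem[arXiv:2612.22755(2026)]{GST26a} Almost tight approximation algorithm for group Steiner tree. arXiv:2612.22755, 2026.

\bibitem[arXiv:2612.31745(2026)]{GST26b} Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.

\bibitem[Asadpour et~al.(2008)]{ANS08} A.~Asadpour, H.~Nazerzadeh, and A.~Saberi. Stochastic submodular maximization. In \emph{WINE}, 2008.

\bibitem[Bradac et~al.(2019)]{BSZ19} D.~Bradac, S.~Singla, and G.~Zuzic. (Near) optimal adaptivity gaps for stochastic multi-value probing. In \emph{APPROX/RANDOM}, 2019.

\bibitem[Calinescu and Zelikovsky(2005)]{CZ05} G.~Calinescu and A.~Zelikovsky. The polymatroid Steiner problems. \emph{J. Combinatorial Optimization}, 9, 2005.

\bibitem[Chekuri et~al.(2006)]{CEK06} C.~Chekuri, G.~Even, and G.~Kortsarz. A greedy approximation algorithm for the group Steiner problem. \emph{Discrete Applied Mathematics}, 154, 2006.

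\bibitem[Chekuri and P\'al(2005)]{CP05} C.~Chekuri and M.~P\'al. A recursive greedy algorithm for walks in directed graphs. In \emph{FOCS}, 2005.

\bibitem[Darwiche(2001)]{Dar01} A.~Darwiche. Recursive conditioning. \emph{Artificial Intelligence}, 126, 2001.

\bibitem[Deshpande et~al.(2016)]{DHK16} A.~Deshpande, L.~Hellerstein, and D.~Kletenik. Approximation algorithms for stochastic submodular set cover with applications to Boolean function evaluation and min-knapsack. \emph{ACM Trans. Algorithms}, 12, 2016.

\bibitem[Feige(1998)]{Fei98} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45, 1998.

\bibitem[Feige et~al.(2004)]{FLT04} U.~Feige, L.~Lov\'asz, and P.~Tetali. Approximating min sum set cover. \emph{Algorithmica}, 40, 2004.

\bibitem[Fujii and Sakaue(2019)]{FS19} K.~Fujii and S.~Sakaue. Beyond adaptive submodularity: Approximation guarantees of greedy policy with adaptive submodularity ratio. In \emph{ICML}, 2019.

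\bibitem[Ghuge et~al.(2026)]{GMS26} R.~Ghuge, J.~Moondra, and M.~Singh. Stochastic function certification with correlations. arXiv:2604.02611, 2026.

\bibitem[Goemans and Vondr\'ak(2006)]{GV06} M.~Goemans and J.~Vondr\'ak. Stochastic covering and adaptivity. In \emph{LATIN}, 2006.

\bibitem[Golovin and Krause(2011)]{GK11} D.~Golovin and A.~Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. \emph{JAIR}, 42, 2011. Corrected version: arXiv:1003.3967.

\bibitem[Golovin et~al.(2010)]{GKR10} D.~Golovin, A.~Krause, and D.~Ray. Near-optimal Bayesian active learning with noisy observations. In \emph{NIPS}, 2010.

\bibitem[Gupta et~al.(2017)]{GNS17} A.~Gupta, V.~Nagarajan, and S.~Singla. Adaptivity gaps for stochastic probing: Submodular and XOS functions. In \emph{SODA}, 2017.

\bibitem[Halperin and Krauthgamer(2003)]{HK03} E.~Halperin and R.~Krauthgamer. Polylogarithmic inapproximability. In \emph{STOC}, 2003.

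\bibitem[Harris(1960)]{Har60} T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56, 1960.

\bibitem[Im et~al.(2016)]{INZ16} S.~Im, V.~Nagarajan, and R.~van der Zwaan. Minimum latency submodular cover. \emph{ACM Trans. Algorithms}, 13, 2016.

\bibitem[Jiang et~al.(2019)]{JGM19} S.~Jiang, R.~Garnett, and B.~Moseley. Cost effective active search. In \emph{NeurIPS}, 2019.

\bibitem[Koller and Friedman(2009)]{KF09} D.~Koller and N.~Friedman. \emph{Probabilistic Graphical Models}. MIT Press, 2009.

\bibitem[Krause and Guestrin(2009)]{KG09} A.~Krause and C.~Guestrin. Optimal value of information in graphical models. \emph{JAIR}, 35, 2009.

\bibitem[Navidi et~al.(2020)]{NKN20} F.~Navidi, P.~Kambadur, and V.~Nagarajan. Adaptive submodular ranking and routing. \emph{Operations Research}, 68, 2020.

\bibitem[Nikolakaki et~al.(2021)]{NET21} S.~M. Nikolakaki, A.~Ene, and E.~Terzi. An efficient framework for balancing submodularity and cost. In \emph{KDD}, 2021.

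\bibitem[Rohwedder and Zenklusen(2026)]{RZ26} L.~Rohwedder and R.~Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539, 2026.

\bibitem[Yang et~al.(2025)]{YZMX25} Y.~Yang, R.~Zhang, J.~Morgenstern, and H.~Xu. Markovian Pandora's box. arXiv:2502.00228, 2025.

\end{thebibliography}

\appendix
\section{Additional Proofs}

\subsection{Proof of Lemma~\ref{lem:sep}}\label{app:sep}
Given a set $C$ of items, root the tree decomposition and restrict its bags to $C$. While more than $|C|/(t+1)$ items remain, choose a deepest bag whose subtree contains more than that many remaining items. Put the remaining items of this bag into $Z$, and discard all items of the subtree. There are at most $t$ iterations, so $|Z|\le b$.

An item that is discarded but not put into $Z$ occurs only in the subtree of one child of the chosen bag, and that subtree contains at most $|C|/(t+1)$ remaining items. Hence every connected component of $C\setminus Z$ has size at most $|C|/(t+1)$. If $Z$ is empty, add any item to it.

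Apply this to the set of all items, and then recursively to the components. There are at most $h$ levels. The separators are disjoint and nonempty, so there are at most $n$ nodes. This proves (i).

For (ii), every item outside $C_v$ that is adjacent to $C_v$ lies in the separator of a proper ancestor of $v$. Once $\sigma$ is substituted into the tables, no table involves unobserved items from both $C_v$ and its complement. The posterior therefore factorizes.\qed

\subsection{Estimating the Scores}\label{app:sampling}
Fix $\psi$ and $\kappa$. Let $G=\kappa f^\psi$, and take all probabilities under the posterior given $\psi$. The costs $c[T]$ can be computed exactly by inference, so only the values $g[T]$ must be estimated.

\emph{The estimator.} Every utility in the recursion has the form $g=G^R$. Here $R$ is a union of fixed observations and of independent runs of previously computed policies, each under its own conditioning. We can sample $R$ in time polynomial in $N$ and the input size. To deal with rare states of high value we use importance sampling. Let
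\[
Y(\phi)=\sum_eG(\{(e,\phi(e))\}),\qquad Y_\sigma=\E[Y(\Phi)\mid\sigma\subseteq\Phi].
\]
Submodularity gives $0\le G(X\mid R)\le Y(\phi)$ for all $X\subseteq\phi$. In particular, $g[T]=0$ if $Y_\sigma=0$. Otherwise, choose $(e,o)$ with probability proportional to $\PP[\Phi(e)=o\mid\sigma]\,G(\{(e,o)\})$, and draw $\phi$ from the posterior given $\sigma\cup\{(e,o)\}$. This produces $\phi$ with probability $\PP[\Phi=\phi\mid\sigma]\,Y(\phi)/Y_\sigma$. With $R$ drawn independently,
\[
Y_\sigma\cdot G(\obs(T,\phi)\mid R)\,/\,Y(\phi)
\]
has mean $g[T]$ and lies in $[0,Y_\sigma]$. By Hoeffding's inequality, the average of $\cO(\delta^{-2}\log(1/\gamma))$ fresh samples is within $\delta Y_\sigma$ of $g[T]$, except with probability $\gamma$.

\emph{Propagation of errors.} Suppose that all estimates are this accurate. Each call then returns a candidate whose score is within $2h\delta Y_\sigma$ of the best. We claim that \eqref{eq:invariant} holds with the extra term $-2h\delta N'Y_\sigma$ on the right, where $N'$ counts the call and all its descendants.

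In the proof of Lemma~\ref{lem:main}, the inequalities for the subcalls are added for each $\zeta$ and then averaged over $\zeta$. By induction their errors total at most
\[
2h\delta(N'-1)\,\E_\zeta Y_{\sigma\cup\zeta}=2h\delta(N'-1)Y_\sigma .
\]
The choice of candidate adds at most $2h\delta Y_\sigma$, which proves the claim.

At the root, $Y_\emptyset\le\kappa n\mu\le2\lambda n$. Take $\delta=1/(16h\lambda nN)$, using the bound on $N$ from \S\ref{sec:policy}. The total error is then at most $1/4$, and the final score is estimated to within $1/8$. The value of $\kappa$ singled out in the proof of Theorem~\ref{thm:plans} has true score at least $3/4$, so it is accepted. Every accepted $\kappa$ has true score at least $3/8>0$. That proof uses nothing else about the scores.

\emph{The seed.} There are at most $(q+1)^n$ partial realizations $\psi$. Choose $\gamma$ so that for each $\psi$, all estimates are accurate except with probability $2^{-n}(q+1)^{-n}$. This allowance can include the error of sampling with a bounded number of random bits. The sample sizes and the number of bits remain polynomial in $N$ and the input size. By a union bound, one seed works for every $\psi$ with probability at least $1-2^{-n}$.\qed

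\subsection{The Maximization Objective}\label{app:max}
In this subsection and the next, $\psi_i$ denotes the observations of $\pi$ at the start of round $i$, with $\psi_0=\emptyset$. Let $T_i$ be the plan of that round, and put $c_i=c(T_i\mid\psi_i)$ and $\Delta_i=\Delta(T_i\mid\psi_i)>0$. Since $\pi$ is deterministic, conditioning on its history is the same as conditioning on $\psi_i\subseteq\Phi$.

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Let $x_i=\sum_{i'<i}c_{i'}$. Given $\psi_i$, the truncation runs $T_i$ with probability $y_i=\min\{1,(\ell-x_i)^+/c_i\}$. Its expected cost is $\E\sum_iy_ic_i\le\ell$, and its expected value is $V(\ell)=\E\sum_iy_i\Delta_i$. The function $V$ is continuous and piecewise linear, with $V(0)=0$.

Let $\tau$ be the round with $x_\tau\le\ell<x_\tau+c_\tau$. If there is none, let $\psi_\tau$ be the final observations and read $\Delta_\tau/c_\tau$ as $0$. Then $\tau$ is a stopping time, and $\E f(\psi_\tau)\le V(\ell)$. By \eqref{eq:efficient} and monotonicity, the right derivative of $V$ satisfies
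\[
V'(\ell)=\E\Bigl[\frac{\Delta_\tau}{c_\tau}\Bigr]\ \ge\ \frac{\E\,\Delta(\pi^*\mid\psi_\tau)}{\rho k}\ \ge\ \frac{\favg(\pi^*)-\E f(\psi_\tau)}{\rho k}\ \ge\ \frac{\favg(\pi^*)-V(\ell)}{\rho k}.
\]
Integrating gives the theorem.
\end{proof}

\subsection{The Coverage Objectives}\label{app:cover}
Let $D_i=Q-f(\psi_i)$ be the remaining deficit. Selecting all items gains exactly $D_i$, so $\pi$ stops if and only if $D_i=0$. Thus $\pi$ covers $f$. Define the \emph{price} of round $i$ as $P_i=c_iD_i/\Delta_i$, which is determined by $\psi_i$.

For real $B\ge0$, let $\pi^*_B$ be $\pi^*$ stopped after $\lfloor B\rfloor$ items, and let $D^*_B=Q-f(\obs(\pi^*_B,\Phi))$. Let $\tau_B$ be the first round with $P_i>2\rho B$, or $\infty$ if there is none.

\begin{lemma}\label{lem:price}
$\PP[\tau_B<\infty]\le2\,\PP[D^*_B>0]$ and $\E[D_{\tau_B}\mathbf 1\{\tau_B<\infty\}]\le2\,\E D^*_B$.
\end{lemma}

\begin{proof}
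Consider a history with $\tau_B=i$. By \eqref{eq:efficient},
\[
\Delta(\pi^*_B\mid\psi_i)\le\rho B\,\Delta_i/c_i=\rho B\,D_i/P_i<D_i/2 .
\]
By monotonicity, adding the observations of $\pi^*_B$ to $\psi_i$ gains at least $(D_i-D^*_B)^+$. Hence $\PP[D^*_B>0\mid\psi_i]>1/2$ and $\E[D^*_B\mid\psi_i]>D_i/2$. These histories are disjoint events, and summing over them proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
In every run, $(D_i-D_{i+1})/D_i$ equals $1$ in the last round and is at most $\ln(D_i/D_{i+1})$ in each earlier round. The last round starts with deficit at least $\eta$, so these terms sum to at most $1+\ln(Q/\eta)$. Since $\Delta_i=\E[D_i-D_{i+1}\mid\psi_i]$,
\[
\cavg(\pi)=\E\sum_ic_i=\E\sum_iP_i\,\frac{D_i-D_{i+1}}{D_i}\ \le\ \bigl(1+\ln(Q/\eta)\bigr)\,\E\max_iP_i .
\]
By Lemma~\ref{lem:price},
\[
\E\max_iP_i=2\rho\int_0^\infty\PP[\tau_B<\infty]\,dB\ \le\ 4\rho\int_0^\infty\PP[D^*_B>0]\,dB\ \le\ 4\rho\,\cavg(\pi^*).\qedhere
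\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minsum}]
The deficit is at most $D_i$ throughout round $i$. Therefore
\[
c_\Sigma(\pi)\le\E\sum_ic_iD_i=\E\sum_iP_i(D_i-D_{i+1})=2\rho\int_0^\infty\E\sum_{i:\,P_i>2\rho B}(D_i-D_{i+1})\,dB .
\]
The inner sum is at most $D_{\tau_B}\mathbf 1\{\tau_B<\infty\}$. By Lemma~\ref{lem:price}, the total is at most $4\rho\int_0^\infty\E D^*_B\,dB=4\rho\,c_\Sigma(\pi^*)$.
\end{proof}

\subsection{Hardness for Observable Trees}\label{app:hardtree}
In Group Steiner Tree on trees, we are given a rooted tree with edge lengths and a family of vertex sets called groups. We seek a shortest subtree that contains the root and meets every group. \citet{HK03} give a randomized quasi-polynomial reduction showing that, for each fixed $\varepsilon'>0$, instances of size $M$ are hard to approximate within $\log^{2-\varepsilon'}M$. Under our assumption, this excludes randomized quasi-polynomial algorithms.

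At the loss of a constant factor, the tree may be taken to have height $\cO(\log M)$ \citep{CEK06}. By guessing the optimum and rounding, we may also take the lengths to be polynomially bounded integers, each at least $2$. After increasing $M$ polynomially, the total length and the number of groups are at most $M$. We may assume that no group contains the root. Let $\ell_v$ be the length of the edge above vertex $v$, and let $\mathrm{OPT}\ge2$ be the optimal length.

\begin{proof}[Proof of Theorem~\ref{thm:hardtree}]
\emph{The instance.} The root has one copy, which is always \emph{on}. Below each copy of a vertex, place $M^2$ copies of each of its children. Each copy of a non-root vertex $v$ has an independent coin that shows heads with probability $1/\ell_v$. A copy is \emph{on} if its parent is on and its coin shows heads. Otherwise it is \emph{off}. The items are all the copies, together with $M$ \emph{spare} items that are always on. The prior has width $1$, and $n=M^{\cO(\log M)}$.

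The objective counts covered pairs $(A,i)$, where $A$ is a group and $i\in\{1,\dots,M\}$. A copy of $v$ that is observed to be on covers all pairs with $v\in A$. Spare item $i$ covers all pairs with second coordinate $i$. Every realization covers all pairs, and $Q\le M^2$. Since $\log n=\cO(\log^2M)$, both ratios in the theorem are $\cO(\log^{2-\varepsilon}M)$.

\emph{From trees to policies.} Go through an optimal subtree from the top. For each vertex $v$, scan the copies of $v$ below the copy found for its parent, until one is on. This costs at most $\ell_v$ in expectation. If some scan fails, which has probability at most $Me^{-M}$, select all the spare items. The expected cost is at most $\mathrm{OPT}+M^2e^{-M}\le2\,\mathrm{OPT}$.

\emph{From policies to trees.} Run any covering policy $\pi$. Call a copy \emph{certified} if it is the root, or if it or one of its descendants has been observed to be on. The vertices that have a certified copy form a rooted subtree $H$.

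Suppose that $\pi$ selects an uncertified copy. Let $v_1,\dots,v_a$ be the vertices of the uncertified copies on its path to the root. The history says that all certified coins show heads, and it imposes a decreasing event on the other coins. Increasing and decreasing events of independent coins are negatively correlated \citep{Har60}. The selected copy is therefore on with probability at most $\prod_i1/\ell_{v_i}$. If it is on, the length of $H$ grows by at most $\sum_i\ell_{v_i}\le\prod_i\ell_{v_i}$, where we use $\ell_{v_i}\ge2$. In all other cases $H$ is unchanged. Each selection thus adds at most $1$ to the length of $H$ in expectation, and the final expected length is at most $\cavg(\pi)$.

If $\pi$ leaves some spare item unselected, then $H$ meets every group, and we output $H$. Otherwise $\pi$ has selected at least $M$ items, and we output the whole tree. The output has expected length at most $2\cavg(\pi)$. By Markov's inequality, an $\alpha$-approximate policy yields a $12\alpha$-approximate tree with probability at least $2/3$, in time quasi-polynomial in $M$. For $\alpha=\cO(\log^{2-\varepsilon}M)$ this contradicts the cited hardness with $\varepsilon'=\varepsilon/2$.
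\end{proof}

\subsection{Hardness for Hidden Trees}\label{app:hardhidden}
We use the following form of the theorem of \citet{Fei98}; see also \citet{FLT04}. We are given an integer $k$ and $m$ sets that cover a universe $U$, each of size $|U|/k$. It is NP-hard to distinguish two cases:
\begin{itemize}
\item \textsc{Yes}: some $k$ of the sets partition $U$;
\item \textsc{No}: any $k$ of the sets cover at most $2|U|/3$ elements.
\end{itemize}
We may assume that $k\ge100$, since smaller $k$ can be handled by enumeration.

\begin{proof}[Proof of Theorem~\ref{thm:hardhidden}]
\emph{The instance.} Take a complete $m$-ary tree of depth $d$, with the children of each node indexed by the sets. Each internal node $x$ holds an independent uniform element $u_x\in U$. The edge from $x$ to its child $S$ is \emph{open} if $u_x\in S$. Put $y_{\mathrm{root}}=0$. For a child $x'$ of $x$, put $y_{x'}=y_x+1$ if the edge between them is open, and $y_{x'}=0$ otherwise.

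The variables $(y_x,u_x)$ at internal nodes and $y_x$ at leaves form a tree-structured model. The items are the $n=m^d$ leaves. The state of a leaf is the number of consecutive open edges directly above it. A policy \emph{succeeds}, and $f$ becomes $1$, when it observes state $d$. Such a leaf always exists because the sets cover $U$.

\emph{The \textsc{Yes} case.} At a node of height $j$, we search for a leaf joined to it by open edges. At height $0$ we select the leaf. At greater heights, we recursively search the $k$ children given by the partition, one after another. The leaf found in a child has state at least $j$ exactly when the edge to that child is open, and we stop when this happens. On average $(k+1)/2$ children are searched. Whether a child is searched is independent of the cost of searching it. The expected total cost is therefore $((k+1)/2)^d$.

\emph{The \textsc{No} case.} Let $a=5k/9$. Consider any sequence of $r$ distinct sets, and let $z_i$ be the fraction of $U$ covered by the first $i$ of them. We claim that
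\begin{equation}\label{eq:scan}
\sum_{i=0}^{r-1}(1-z_i)\ \ge\ a\,z_r .
\end{equation}
If $z_r\le2/3$, then $z_{i+1}-z_i\le1/k$ shows that the sum is at least $k\int_0^{z_r}(1-z)\,dz\ge\frac23kz_r$. Otherwise $r>k$, and $z_i\le\min\{i/k,2/3\}$ for $i<k$. The sum is then at least $k\int_0^1\max\{1-z,1/3\}\,dz=5k/9$. This proves \eqref{eq:scan}.

We now show by induction on $d$ that every policy $\pi$, covering or not, satisfies
\[
\cavg(\pi)\ \ge\ a^d\,\PP[\pi\text{ succeeds}].
\]
This is clear for $d=0$. For $d\ge1$, we may assume that $\pi$ stops when it succeeds. Call a child of the root \emph{solved} once a leaf below it has shown a state of at least $d-1$. Until then, the observations below that child are those of a separate instance of depth $d-1$, and solving the child means succeeding in that instance. This instance is independent of $u_{\mathrm{root}}$ and of the elements held in the other subtrees, all of which can be simulated. Applying the induction hypothesis to each child gives
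\[
\cavg(\pi)\ \ge\ a^{d-1}\,\E[\text{number of solved children}].
\]
Next, fix all randomness other than $u_{\mathrm{root}}$. As long as $\pi$ has not succeeded, its observations are determined. It therefore solves children in a fixed order $S_1,\dots,S_r$, and succeeds at the first one that contains $u_{\mathrm{root}}$. The expected number of solved children is the left side of \eqref{eq:scan}, and the probability of success is $z_r$. Averaging \eqref{eq:scan} completes the induction. Every covering policy thus costs at least $a^d$.

\emph{The gap.} The two bounds differ by the factor $\bigl(10k/(9k+9)\bigr)^d\ge1.1^d$. Let $M\ge\max\{m,|U|\}$ be the size of the set system, and take $d=\lceil(\log_2M)^{2/\varepsilon}\rceil$. The instance has size quasi-polynomial in $M$. For large $M$, each internal variable has at most $(d+1)|U|\le n$ states. Moreover $\log_2n\le d^{1+\varepsilon/2}$, so $\log^{1-\varepsilon}n=o(d)$.

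A $2^{\log^{1-\varepsilon}n}$-approximate policy therefore costs at most $a^d/2$ in the \textsc{Yes} case, for large $M$, and at least $a^d$ in the \textsc{No} case. Its cost always lies in $[1,n]$, so $\operatorname{poly}(n)$ simulations distinguish the cases with high probability. This contradicts our assumption.

Finally, suppose that internal variables can be selected at cost $n$. A policy that is about to select one can instead select all the leaves, at no greater cost. The same lower bound follows.
\end{proof}

\end{document}
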